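\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Lin}{\mathcal L}
\newcommand{\Odd}{\mathcal O}
\newcommand{\Fan}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\imm}{\operatorname{imm}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The number of fans needed to detect strong metric subregularity}
\author{Claude}
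\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mapping is strongly metrically subregular at a point if it has there an
outer prederivative which is a fan, generated by a convex set of uniformly
injective linear operators. For mappings from $\R^n$ to $\R^m$, with $n\le m$
and $m\ge2$, this condition is shown to become necessary once a union of $n+m$
fans is allowed. The least number of fans that works for all such mappings is
at least $\sigma(n,m)+1$, where $\sigma(n,m)$ is the least $k$ such that $k$
copies of the tautological line bundle over $\RP^{n-1}$ have $m$ independent
sections. Equality is proved when $m=n$, when $m\ge2n$ and when $n\ge128$,
hence for all but finitely many pairs. In particular, for $m=n\notin\{1,2,4,8\}$
the optimal number is the immersion dimension of $\RP^{n-1}$ plus two. The
lower bound comes from mappings which are smooth off the reference point and
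have bi-Lipschitz constants arbitrarily close to $1$. For locally Lipschitz,
directionally differentiable mappings the optimal number is $n+1$.
\end{abstract}

\section{Introduction}\label{sec:1}

Much of nonsmooth analysis proceeds by putting a convex set of linear
operators in the place of a missing derivative. A property of the mapping is
then inferred from the corresponding property of each operator in the set.
Clarke's generalized Jacobian is used in this way, and so are the fans and
prederivatives of Ioffe \cite{Ioff81}. For strong metric subregularity, which
expresses a linear error bound around an isolated solution of an equation (see
\cite{DonRoc14}), the relevant linear property is injectivity. By means of the
steepest displacement rate, Uderzo \cite[Section 4.2]{Uder16} proved that a
mapping is strongly metrically subregular whenever it has an outer
$\epsilon$-prederivative with injectivity constant greater than $\epsilon$. He
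singled out the fans generated by closed convex sets of operators, for which
this constant can be computed one operator at a time.

With a single fan the condition is not necessary, as the function $|x|$ shows.
Two fans, generated by the slopes $1$ and $-1$, deal with that example. This
suggests allowing a union of fans, and asking how many of them are required to
turn the condition into a characterization. The closest earlier result is that
of Cibulka, Dontchev and Kruger \cite[Theorem 3.1]{CiDoKr18}, who admit
nonconvex sets of operators under a restriction on their measure of
noncompactness. It gives no bound, from above or from below, on the number of
convex pieces in terms of the dimensions. Characterizations through graphical
derivatives are also available (see \cite{CiDoKr18,DonRoc14}, and
\cite{GfrOut22} for the property on a neighbourhood), but they do not involve
convex sets of operators. The counting problem does not seem to have been
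considered.

The answer found here is governed by the generalized vector field problem of
algebraic topology. For mappings of $\R^n$ into itself, $n\ge2$, the optimal
number of fans is $n+1$ if $n=2,4,8$. In every other dimension it exceeds by
two the least dimension of a Euclidean space in which the projective space
$\RP^{n-1}$ can be immersed. Thus $9$ fans always suffice in $\R^8$, whereas
$17$ may be needed in $\R^9$. For mappings from $\R^n$ to $\R^m$ with $n<m$,
the corresponding formula is proved for all but finitely many pairs $(n,m)$.

A precedent for an answer of this kind is the theorem of Farber, Tabachnikov
and Yuzvinsky \cite{FaTaYu03}, which expresses the number of local rules for
motion planning in a projective space through its immersion dimension. As in
their work, a covering is obtained below from the components of a nonsingular
map. The additional difficulty is that each member of the covering has to come
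from a convex set of \emph{linear} operators, while the maps supplied by
topology are linear in one variable only. Most of the proof is devoted to
overcoming this difficulty.

The material is arranged as follows. Section \ref{sec:2} introduces the fan
number and the topological quantity with which it is compared. Section
\ref{sec:3} contains the extremal example and the lower bound. In Section
\ref{sec:4} the fans are constructed, and the directionally differentiable
case is settled. In Section \ref{sec:5} the two bounds are combined with known
nonimmersion theorems to obtain exact values. Section \ref{sec:6} comments on
the scope of the results.

\section{The fan number and its topological counterpart}\label{sec:2}

Throughout the paper it is assumed that
\[
   1\le n\le m,\qquad m\ge2 .
\]
The first restriction is forced, since no operator from $\R^n$ to $\R^m$ is
injective if $n>m$. All norms are Euclidean, $\B$ is the closed unit ball,
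$\Sp^{n-1}$ is the unit sphere of $\R^n$, and $\Lin(\R^n,\R^m)$ is the space
of linear operators. The abbreviation p.h.\ stands for positively homogeneous.

\begin{definition}
Let $f:\R^n\to\R^m$ and $\bar x\in\R^n$.

(i) $f$ is \emph{strongly metrically subregular} at $\bar x$ if its
\emph{steepest displacement rate}
\[
  |f|^\downarrow(\bar x)=\liminf_{x\to\bar x}
  \frac{\|f(x)-f(\bar x)\|}{\|x-\bar x\|}
\]
is positive. The reciprocal of this rate is the modulus of subregularity.

(ii) Given $\epsilon>0$, a p.h.\ set-valued mapping
$\Fan:\R^n\rightrightarrows\R^m$ is an \emph{outer $\epsilon$-prederivative}
of $f$ at $\bar x$ if, for all $v$ near $0$,
\[
   f(\bar x+v)-f(\bar x)\in\Fan(v)+\epsilon\|v\|\B .
\]
Its \emph{injectivity constant} is
$\alpha(\Fan)=\inf_{\|x\|=1}\dist(0,\Fan(x))$.
\end{definition}

\begin{theorem}[{\cite[Section 4.2]{Uder16}}]\label{thm:U}
If $\Fan$ is an outer $\epsilon$-prederivative of $f$ at $\bar x$ and
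$\alpha(\Fan)>\epsilon$, then $f$ is strongly metrically subregular at
$\bar x$, with $|f|^\downarrow(\bar x)\ge\alpha(\Fan)-\epsilon$.
\end{theorem}

In this paper a \emph{fan} always means a mapping of the form
$x\mapsto\U x=\{\Lambda x:\Lambda\in\U\}$, where
$\U\subseteq\Lin(\R^n,\R^m)$ is nonempty, closed and convex. These are the
fans considered in \cite{Uder16}. The set $\U$ may be unbounded.

\begin{definition}\label{def:nu}
Fans $\Fan_1,\dots,\Fan_K$ are said to \emph{certify} $f$ at $\bar x$ if their
union $\Fan(x)=\bigcup_i\Fan_i(x)$ is an outer $\epsilon$-prederivative of $f$
at $\bar x$ for some $\epsilon\in(0,\alpha(\Fan))$. The least such $K$ is the
\emph{fan number} $\nu(f,\bar x)$, which is $+\infty$ if there is none.
Further, set
\[
  N(n,m)=\sup\{\nu(f,\bar x):\ f:\R^n\to\R^m
  \text{ is strongly metrically subregular at }\bar x\}.
\]
\end{definition}

Thus Theorem \ref{thm:U}, restricted to unions of $K$ fans, characterizes
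strong metric subregularity if and only if $K\ge N(n,m)$.

Let $\Odd(\R^n,\R^p)$ be the space of continuous mappings $r:\R^n\to\R^p$
such that $r(tx)=tr(x)$ for all $x$ and all \emph{real} $t$. By restriction,
these correspond to the continuous odd mappings on $\Sp^{n-1}$.

\begin{definition}
Mappings $r_1,\dots,r_k\in\Odd(\R^n,\R^p)$ form a \emph{spanning system} for
$\R^p$ if the vectors $r_1(x),\dots,r_k(x)$ span $\R^p$ for every $x\ne0$. The
least size $k$ of such a system is denoted by $\sigma(n,p)$.
\end{definition}

A system remains spanning under perturbations that are uniformly small on
$\Sp^{n-1}$. Restriction and projection show that $\sigma$ is nondecreasing in
each argument.

\begin{remark}\label{rem:top}
The number $\sigma(n,m)$ is classical. The facts in this remark can be found
in \cite[Chapter 12]{Shap00}; see also \cite{Gins63,Lam68a}.

(i) A system is spanning for $\R^m$ exactly when
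$\Phi(x,y)=(\ip{r_j(x)}{y})_{j=1}^k$ is nonzero for all $x\ne0$, $y\ne0$. Such
a $\Phi$ is called a nonsingular skew-linear map. Linear systems correspond to
nonsingular bilinear maps. Multiplication of real polynomials is one of these,
so there is a linear spanning system of size $n+m-1$, and
$m\le\sigma(n,m)\le n+m-1$.

(ii) Let $\xi$ be the tautological line bundle over $\RP^{n-1}$. Sections of
the Whitney sum $k\xi$ are continuous odd mappings $\Sp^{n-1}\to\R^k$. Reading
the matrix $[r_1(x)\cdots r_k(x)]$ by rows, one sees that a spanning system
for $\R^m$ is the same thing as $m$ pointwise independent sections of $k\xi$.
To decide when these exist is the generalized vector field problem.

(iii) Write $\imm(\RP^{d})$ for the least dimension of a Euclidean space in
which $\RP^d$ can be immersed. One has $\sigma(n,n)=n$ for $n=1,2,4,8$, and
\begin{equation}\label{eq:imm}
   \sigma(n,n)=\imm(\RP^{n-1})+1\qquad\text{for } n\ne1,2,4,8 .
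\end{equation}
\end{remark}

\section{A lower bound}\label{sec:3}

The extremal mapping is a variant of the familiar logarithmic spiral. It turns
each sphere centred at the origin rigidly, by a rotation that varies slowly
with the radius.

\begin{example}\label{ex:spiral}
Fix $\eta\in(0,1)$. The group $SO(m)$ is a compact connected manifold. By
travelling slowly through a dense sequence of its points, one obtains a
$C^\infty$ curve $R:\R\to SO(m)$ such that $\|R'(\tau)\|\le\eta$ for all
$\tau$ and $R((-\infty,\tau])$ is dense in $SO(m)$ for every $\tau$. With
$J:\R^n\to\R^m$ denoting the standard inclusion, define
\[
   f_\eta(0)=0,\qquad f_\eta(x)=R(\log\|x\|)Jx\quad\text{for }x\ne0 .
\]
This mapping is $C^\infty$ off the origin, and $\|f_\eta(x)\|=\|x\|$, so that
$|f_\eta|^\downarrow(0)=1$. If $0<\|x'\|\le\|x\|$, then
\[
  \|f_\eta(x)-f_\eta(x')-R(\log\|x\|)J(x-x')\|
  \le\eta\|x'\|\log\frac{\|x\|}{\|x'\|}\le\eta\|x-x'\| .
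\]
Consequently, for all $x,x'\in\R^n$,
\[
  (1-\eta)\|x-x'\|\le\|f_\eta(x)-f_\eta(x')\|\le(1+\eta)\|x-x'\| .
\]
Since $m\ge2$, the group $SO(m)$ acts transitively on $\Sp^{m-1}$. Hence, for
every $x\in\Sp^{n-1}$ and $\delta>0$,
\begin{equation}\label{eq:dense}
  \{f_\eta(tx)/t:\ 0<t<\delta\}\quad\text{is dense in }\Sp^{m-1}.
\end{equation}
\end{example}

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ one has $\nu(f_\eta,0)\ge\sigma(n,m)+1$. In
particular, $N(n,m)\ge\sigma(n,m)+1$.
\end{theorem}

\begin{proof}
Let the fans generated by $\U_1,\dots,\U_K$ certify $f_\eta$ at $0$, with
$\Fan$ and $\epsilon$ as in Definition \ref{def:nu}. Put $\alpha=\alpha(\Fan)$
and $\theta=\alpha-\epsilon>0$. For $x\in\Sp^{n-1}$ define
\[
  D_i(x)=\{z\in\B:\ \ip{z}{\Lambda x}\ge\alpha\ \text{ for all }
  \Lambda\in\U_i\}.
\]
The set $\U_ix$ is convex and lies at distance at least $\alpha$ from $0$.
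Therefore $D_i(x)$ contains the normalized least-norm point of the closure of
$\U_ix$. Moreover, $D_i$ has convex values and compact graph, and
$D_i(-x)=-D_i(x)$.

Take any $z_i\in D_i(x)$, $i=1,\dots,K$. For each small $t>0$, the vector
$y=f_\eta(tx)/t$ belongs to some $\U_ix+\epsilon\B$, and then
$\ip{z_i}{y}\ge\theta$. By \eqref{eq:dense} it follows that
\begin{equation}\label{eq:caps}
   \max_{1\le i\le K}\ip{z_i}{y}\ge\theta\qquad\text{for all }y\in\Sp^{m-1}.
\end{equation}

The next step is an odd version of Cellina's approximate selection argument
\cite{Cell69}. By compactness of the graphs, each $x_0\in\Sp^{n-1}$ has an
open neighbourhood $O(x_0)$ in the sphere such that
\[
  D_i(x)\subseteq D_i(x_0)+\tfrac\theta2\B
  \qquad\text{for all }x\in O(x_0)\text{ and all }i .
\]
Choose $\rho>0$ so that every ball of radius $\rho$ in the sphere lies in some
$O(x_0)$. Choose a finite set $E=-E\subseteq\Sp^{n-1}$ whose distance from
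each point of the sphere is less than $\rho$. For $e\in E$ pick
$z_i(e)\in D_i(e)$ with $z_i(-e)=-z_i(e)$, and set
\[
  \varphi_e(x)=\max\{0,\rho-\|x-e\|\},\qquad
  s_i(x)=\frac{\sum_{e\in E}\varphi_e(x)z_i(e)}{\sum_{e\in E}\varphi_e(x)} .
\]
Each $s_i$ is continuous and odd on $\Sp^{n-1}$. Given $x$, all the points $e$
with $\varphi_e(x)>0$ lie in one set $O(x_0)$. By convexity,
$s_i(x)\in D_i(x_0)+\frac\theta2\B$ for every $i$. So \eqref{eq:caps}, applied
at $x_0$, gives
\[
   \max_i\ip{s_i(x)}{y}\ge\theta/2\qquad\text{for all }y\in\Sp^{m-1}.
\]
If a unit vector $y$ were orthogonal to all the differences $s_i(x)-s_K(x)$,
the numbers $\ip{s_i(x)}{y}$ would coincide, and the last inequality could not
hold for both $y$ and $-y$. Thus the $K-1$ mappings $s_i-s_K$, $i<K$, form a
spanning system for $\R^m$.
\end{proof}

\begin{remark}\label{rem:modulus}
(i) The other tests in \cite[Section 4]{Uder16} do not apply to $f_\eta$. For
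a p.h.\ mapping $h$ and a unit vector $x$, property \eqref{eq:dense} gives
$\limsup_{t\downarrow0}\|f_\eta(tx)/t-h(x)\|=1+\|h(x)\|$. So the error of any
p.h.\ first-order approximation exceeds its injectivity constant. Also, each
function $\ip{y}{f_\eta(\cdot)}$ with $y\ne0$ takes negative values
arbitrarily near $0$, so no scalarization has a sharp minimizer there.

(ii) Many more fans are needed if Theorem \ref{thm:U} is to give a good
estimate of the rate. By \eqref{eq:caps}, $K$ caps
$\{y:\ip{z_i}{y}\ge\theta\}$ cover $\Sp^{m-1}$. Each has normalized measure at
most $e^{-m\theta^2/2}$ (see \cite[Lemma 2.2]{Ball97}). Hence obtaining
$|f_\eta|^\downarrow(0)\ge\theta$ from Theorem \ref{thm:U} takes at least
$e^{m\theta^2/2}$ fans.
\end{remark}

\section{Construction of certifying fans}\label{sec:4}

To reverse the preceding argument, one has to pass from an odd mapping $s$ to
a convex set of injective operators whose values at $x$ nearly fill the
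half-space $\{y:\ip{s(x)}{y}>0\}$. This is easy if $s$ is linear and
injective. However, the existence of a nonsingular skew-linear map does not in
general imply that of a bilinear one of the same size (Gitler and Lam
\cite{GitLam69} give an example on $\R^{28}\times\R^{13}$), and no such
implication is assumed here for $n\le m$. A class of nonlinear mappings is
used instead.

\subsection{A realization lemma via triangular mappings}

\begin{definition}
A mapping $s\in\Odd(\R^n,\R^m)$ is \emph{triangular} if, for some
$p\in\{1,\dots,m\}$, it has the form
\[
   s(x)=\bigl(Bx,\ Cx+a(Bx)\bigr)\in\R^p\times\R^{m-p},
\]
where $B$ and $C$ are linear, $\Ker B\cap\Ker C=\{0\}$, and
$a\in\Odd(\R^p,\R^{m-p})$.
\end{definition}

Injective linear operators are triangular, with $p=m$.

\begin{lemma}\label{lem:real}
Let $s$ be triangular, and let $\Gamma\subseteq\Sp^{n-1}\times\R^m$ be a
compact set on which $\ip{s(x)}{y}>0$. Then there is a nonempty convex
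polytope $\V\subseteq\Lin(\R^n,\R^m)$, consisting of injective operators, such
that $y\in\V x$ for all $(x,y)\in\Gamma$.
\end{lemma}

\begin{proof}
One may assume $\Gamma\ne\varnothing$. The set
\[
  \mathcal C=\{\Lambda\in\Lin(\R^n,\R^m):\ \ip{s(x)}{\Lambda x}>0
  \ \text{ for all }x\in\Sp^{n-1}\}
\]
is open and convex, and its elements are injective. Fix $(x_0,y_0)\in\Gamma$.
The main point is to find $\Lambda\in\mathcal C$ with $\Lambda x_0=y_0$.

Put $u_0=Bx_0$ and $X_0=B^{-1}(\R u_0)$. Since $a$ is linear on $\R u_0$, the
restriction of $s$ to the subspace $X_0$ is linear. It is injective, because
$s(x)=0$ implies $Bx=0$ and $Cx=0$. With $z=s(x_0)$, the matrix
\[
   H=I-\frac{zz^\top}{\|z\|^2}+\frac{y_0y_0^\top}{\ip{z}{y_0}}
\]
(the BFGS update of the identity) is positive definite, and $Hz=y_0$. Let
$\Lambda_0$ be any linear extension to $\R^n$ of $H\circ s|_{X_0}$. Then
$\Lambda_0x_0=y_0$, and $\ip{s(x)}{\Lambda_0x}>0$ on $X_0\setminus\{0\}$.

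Let $\Pi$ be the orthogonal projection of $\R^p$ onto $u_0^\perp$, and set
$\Lambda_1x=(\Pi Bx,0)$. Then $\Lambda_1x_0=0$ and
\[
  \ip{s(x)}{(\Lambda_0+t\Lambda_1)x}=\ip{s(x)}{\Lambda_0x}+t\|\Pi Bx\|^2 .
\]
The compact subset of $\Sp^{n-1}$ where the first term on the right is
nonpositive does not meet $X_0=\Ker\Pi B$. Hence
$\Lambda=\Lambda_0+t\Lambda_1$ lies in $\mathcal C$ for large $t$, and
$\Lambda x_0=y_0$.

Now take a closed cube in $\mathcal C$ having $\Lambda$ in its interior. For
$(x,y)\in\Gamma$ near $(x_0,y_0)$, the operator $\Lambda+(y-\Lambda x)x^\top$
belongs to this cube and maps $x$ to $y$. By compactness, finitely many cubes
serve all of $\Gamma$. Their convex hull is the required polytope
$\V\subseteq\mathcal C$.
\end{proof}

\begin{proposition}\label{pro:cover}
Suppose that $s_0,\dots,s_k$ are triangular and
\begin{equation}\label{eq:pos}
  \max_{0\le i\le k}\ip{s_i(x)}{y}>0\qquad\text{for all }
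  (x,y)\in\Sp^{n-1}\times\Sp^{m-1}.
\end{equation}
Then $N(n,m)\le k+1$.
\end{proposition}

\begin{proof}
Let $\mu>0$ be the minimum of the left-hand side of \eqref{eq:pos}. The
compact sets
\[
  \Gamma_i=\{(x,y)\in\Sp^{n-1}\times\Sp^{m-1}:\ \ip{s_i(x)}{y}\ge\mu\}
\]
cover $\Sp^{n-1}\times\Sp^{m-1}$. Let $\V_0,\dots,\V_k$ be the polytopes given
by Lemma \ref{lem:real}.

Let $f$ be strongly metrically subregular at $\bar x$, and fix
$c\in(0,|f|^\downarrow(\bar x))$. The sets
$\U_i=\{t\Lambda:\ t\ge c,\ \Lambda\in\V_i\}$ are closed and convex. The union
$\Fan$ of the fans they generate has $\alpha(\Fan)>0$, by compactness of the
$\V_i$. For small $v\ne0$ one can write $f(\bar x+v)-f(\bar x)=t\|v\|y$ with
$t\ge c$ and $\|y\|=1$. The pair $(v/\|v\|,y)$ lies in some $\Gamma_i$, whence
$f(\bar x+v)-f(\bar x)\in\U_iv$. Thus $\Fan$ is an outer
$\epsilon$-prederivative of $f$ at $\bar x$ for every $\epsilon>0$.
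\end{proof}

\begin{remark}
These fans depend on $f$ only through the scale factor $c$. If $f$ is calm at
$\bar x$, then $t$ can be confined to a bounded interval, and the generating
sets become polytopes.
\end{remark}

\subsection{An upper bound via general position}

It remains to produce triangular mappings satisfying \eqref{eq:pos} from an
arbitrary spanning system of size $k$. Two standard tools are recorded first,
in the form in which they are needed.

\begin{lemma}\label{lem:gp}
Let $Z$ be a second countable smooth manifold with $\dim Z<d$. Let
$L:Z\to\Lin(\R^M,\R^d)$ and $g:Z\to\R^d$ be locally Lipschitz, with $L(z)$
onto for every $z$. Then, for almost every $\omega\in\R^M$, the equation
$L(z)\omega=g(z)$ has no solution $z\in Z$.
\end{lemma}

\begin{proof}
Cover $Z$ by countably many charts, on each of which a fixed $d\times d$ minor
of $L(z)$ is nonzero. On such a chart, the equation expresses $d$ coordinates
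of $\omega$ as a locally Lipschitz function of $z$ and of the other $M-d$
coordinates. The exceptional vectors $\omega$ thus lie in countably many
locally Lipschitz images of sets of dimension $\dim Z+M-d<M$.
\end{proof}

\begin{lemma}\label{lem:rows}
Let $1\le p\le m$ and $k\ge\max\{\sigma(n,m),n+p\}$. If $r'_1,\dots,r'_k$ is a
spanning system for $\R^p$, then there are Lipschitz mappings
$g_j\in\Odd(\R^n,\R^{m-p})$ such that the mappings $(r'_j,g_j)$,
$j=1,\dots,k$, form a spanning system for $\R^m$.
\end{lemma}

\begin{proof}
By Remark \ref{rem:top}(ii), the bundle $k\xi$ has $m$ independent sections.
The first $p$ of them, and the $p$ rows of $[r'_1\cdots r'_k]$, are two
sections of the bundle of $p$-frames in $k\xi$. The fibre of this bundle is a
Stiefel manifold, which is $(k-p-1)$-connected, and the base has dimension
$n-1\le k-p-1$. By obstruction theory the two sections are homotopic (see
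\cite{Stee51}). So the quotients of $k\xi$ by the subbundles they span are
isomorphic. The first quotient has $m-p$ independent sections, hence so has
the second. Their lifts to $k\xi$ supply the missing $m-p$ rows. Finally,
approximate these rows by smooth odd mappings on $\Sp^{n-1}$. The homogeneous
extensions of the latter are Lipschitz.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $k\ge\sigma(n,m)$ be an integer satisfying one of the following
conditions:

\noindent (i) there is a linear spanning system for $\R^m$ of size $k$;

\noindent (ii) $k\ge2n$;

\noindent (iii) $2k\ge2n+m+2$.

\noindent Then $N(n,m)\le k+1$. In particular, one always has $N(n,m)\le n+m$.
\end{theorem}

\begin{proof}
Given a spanning system $r_1,\dots,r_k$ for $\R^m$, put $r_0=r_{k+1}=0$ and
\begin{equation}\label{eq:diff}
    s_i=r_i-r_{i+1},\qquad i=0,\dots,k .
\end{equation}
For $x\ne0$ the vectors $s_i(x)$ span $\R^m$ and add up to zero, so
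\eqref{eq:pos} holds. Condition \eqref{eq:pos} survives perturbations of the
$s_i$ that are uniformly small on the sphere. By Proposition \ref{pro:cover},
it is enough to choose the system so that each $s_i$ is a limit of triangular
mappings.

In case (i), take a linear system. Each $s_i$ is then a limit of injective
operators. With $k=n+m-1$, this proves the last assertion as well.

In case (ii), there is a linear spanning system for $\R^n$ of size $k$.
Complete it by Lemma \ref{lem:rows}, with $p=n$. Then $s_i(x)=(B_ix,b_i(x))$
with $B_i$ a square matrix. After a small perturbation making $B_i$
invertible, this mapping is triangular, with $C=0$ and $a=b_i\circ B_i^{-1}$.

In case (iii) one may assume $k<2n$. Set
\[
   p=k-n,\qquad q=p-1,\qquad \ell=m-p .
\]
Then
\begin{equation}\label{eq:num}
   p<n,\qquad \ell\ge1,\qquad q\ge\ell+1,\qquad k-1=n+q .
\end{equation}
Vectors of $\R^m$ are written as $y=(y',y'')\in\R^p\times\R^\ell$. Choose
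$w_0,\dots,w_{k+q}\in\R^n$, any $n$ of which are linearly independent, and
define surjective operators $P_j:\R^n\to\R^q$ and $Q_i:\R^n\to\R^p$ by
\begin{align*}
  P_jx&=(\ip{w_j}{x},\dots,\ip{w_{j+q-1}}{x}), && j=1,\dots,k,\\
  Q_ix&=(\ip{w_i}{x},\dots,\ip{w_{i+q}}{x}),   && i=0,\dots,k .
\end{align*}
The plan is to make the nonlinear part of $r_j$ depend on $P_jx$ only. That of
$s_i$ will then depend on $Q_ix$ only.

\medskip
\emph{Step 1: the first $p$ components.} There exist
$G_1,\dots,G_k\in\Lin(\R^q,\R^p)$ such that
\begin{equation}\label{eq:spare}
  \text{for each $j$ and each $x\ne0$, the vectors $G_hP_hx$, $h\ne j$,
  span $\R^p$.}
\end{equation}
Indeed, fix $j$ and $I\subseteq\{1,\dots,k\}\setminus\{j\}$. Let $Z_I$ be the
set of unit vectors $x$ with $\{h\ne j:P_hx=0\}=I$. It is open in the unit
sphere of $\bigcap_{h\in I}\Ker P_h$, and its points are orthogonal to $w_h$
for $h\in I$. So, if it is nonempty, $\dim Z_I\le n-|I|-1$. On the manifold
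$Z_I\times\Sp^{p-1}$, of dimension at most $k-|I|-2$, consider the $k-|I|-1$
equations
\[
    \ip{G_hP_hx}{y'}=0,\qquad h\notin I\cup\{j\}.
\]
Their left-hand sides form a surjective linear function of $(G_1,\dots,G_k)$.
By Lemma \ref{lem:gp}, for almost every choice of the $G_h$ there is no
solution. As there are finitely many pairs $(j,I)$, \eqref{eq:spare} follows.

Lemma \ref{lem:rows} now gives a spanning system for $\R^m$ of the form
\begin{equation}\label{eq:form}
   r_j(x)=(G_jP_jx,\ g_j(x)),\qquad
   g_j\in\Odd(\R^n,\R^\ell)\ \text{ Lipschitz}.
\end{equation}
Call $g_j$ \emph{reduced} if it is the sum of a linear operator and a mapping
$a\circ P_j$, with $a\in\Odd(\R^q,\R^\ell)$ Lipschitz. Fix an index $j$. Steps
2 and 3 show that $g_j$ can be replaced by a reduced mapping, the system
remaining spanning, at the cost of adding linear operators to the other $g_h$.

\medskip
\emph{Step 2: general position of the other mappings.} The pairs at which
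$r_j$ is needed form the set
\[
  \Sigma=\{(x,y):\ x\ne0,\ y\ne0,\ \ip{r_h(x)}{y}=0\ \text{ for all }h\ne j\}.
\]
By \eqref{eq:spare}, whatever the mappings $g_h$ are,
\begin{equation}\label{eq:ynonzero}
    y''\ne0\qquad\text{for all }(x,y)\in\Sigma .
\end{equation}
For $2\le t\le\ell+1$, let $Z_t$ be the set of tuples
$((x_1,y_1),\dots,(x_t,y_t))$ with the following properties:
\begin{itemize}
\item $P_jx_1=\dots=P_jx_t$ is a unit vector, and the $x_i$ are not all equal;
\item all the $y_i''$ are unit vectors, $y_1'',\dots,y_{t-1}''$ are linearly
independent, and $y_t''=-\sum_{i<t}\lambda_iy_i''$ with all $\lambda_i>0$.
\end{itemize}
Replace $g_h$ by $g_h+C_h$ for $h\ne j$, where $C_h\in\Lin(\R^n,\R^\ell)$. It
is claimed that, for almost every choice of the $C_h$, the resulting set
$\Sigma$ satisfies:
\begin{itemize}
\item[(a)] $P_jx\ne0$ for all $(x,y)\in\Sigma$;
\item[(b)] no tuple in $Z_t$, $2\le t\le\ell+1$, has all its entries in
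$\Sigma$.
\end{itemize}
In terms of the unperturbed $r_h$, membership in the new set $\Sigma$ is
expressed by the $k-1$ equations
\begin{equation}\label{eq:pert}
   \ip{C_hx}{y''}=-\ip{r_h(x)}{y},\qquad h\ne j .
\end{equation}

For (a), by \eqref{eq:ynonzero} and homogeneity it suffices to consider pairs
with $x\in\Sp^{n-1}\cap\Ker P_j$ and $\|y''\|=1$. They form a manifold of
dimension
\[
   (n-q-1)+p+(\ell-1)=n+\ell-1<k-1 .
\]
At each such pair, the left-hand sides of \eqref{eq:pert} form a surjective
function of $(C_h)_{h\ne j}$. So Lemma \ref{lem:gp} applies.

For (b), parametrize $Z_t$ by the common value of $P_jx_i$, the components of
the $x_i$ in $\Ker P_j$, the vectors $y'_i$, the vectors
$y''_1,\dots,y''_{t-1}$, and the ratios of the $\lambda_i$. This makes $Z_t$ a
manifold with
\[
  \dim Z_t=(q-1)+t(n-q)+tp+(t-1)(\ell-1)+(t-2).
\]
Imposing \eqref{eq:pert} at the $t$ entries gives $t(k-1)$ equations, and by
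\eqref{eq:num}
\[
   t(k-1)-\dim Z_t=(t-1)(q-\ell-1)+1>0 .
\]
The surjectivity required in Lemma \ref{lem:gp} amounts to the linear
independence of the $t$ matrices $y_i''x_i^\top$. Suppose that
$\sum_i\mu_iy_i''x_i^\top=0$. The independence of $y''_1,\dots,y''_{t-1}$
gives $\mu_ix_i=\mu_t\lambda_ix_t$ for $i<t$. Applying $P_j$, one finds
$\mu_i=\mu_t\lambda_i$. If $\mu_t\ne0$, all the $x_i$ coincide, which is
excluded. Hence all the $\mu_i$ vanish, and (b) follows.

Fix operators $C_h$ for which (a) and (b) hold, so small that the system is
still spanning. From now on $r_h$ and $\Sigma$ refer to the perturbed system.

\medskip
\emph{Step 3: replacement of $g_j$.} Since the system is spanning,
$\ip{r_j(x)}{y}\ne0$ on $\Sigma$. Let $\Sigma^+$ be the part of $\Sigma$ where
this quantity is positive. It is invariant under positive scaling of $x$ and
of $y$, and under $(x,y)\mapsto(-x,-y)$. The set
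$\Sigma_1^+=\Sigma^+\cap(\Sp^{n-1}\times\Sp^{m-1})$ is compact. For
$u\in\Sp^{q-1}$ define
\[
   Y(u)=\{y'':\ (x,y)\in\Sigma^+,\ P_jx=u,\ \|y''\|=1\}.
\]
Then $Y(-u)=-Y(u)$. The graph of $Y$ is compact, being the image of
$\Sigma_1^+$ under $(x,y)\mapsto(P_jx/\|P_jx\|,\,y''/\|y''\|)$, which is
continuous by (a) and \eqref{eq:ynonzero}.

The key fact is that $0\notin\conv Y(u)$ for every $u$. Otherwise there are
pairs $(x_i,y_i)\in\Sigma^+$, $i=1,\dots,t$, with $P_jx_i=u$ and
$\|y_i''\|=1$, and numbers $\lambda_i>0$ with $\sum_i\lambda_iy_i''=0$. Take
$t$ minimal. Then $t\ge2$. The vectors $y_1'',\dots,y_{t-1}''$ are independent,
since subtracting a suitable multiple of a relation among them would shorten
the positive relation. In particular $t\le\ell+1$. By (b), all the $x_i$ equal
one vector $x$. Put $y=\sum_i\lambda_iy_i$. This vector is orthogonal to
$r_h(x)$ for $h\ne j$, and it is nonzero because $\ip{r_j(x)}{y}>0$. So
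$(x,y)\in\Sigma$ and $y''=0$, contrary to \eqref{eq:ynonzero}.

By separation, for each $u$ there is $c_u\in\R^\ell$ having positive inner
product with every element of the (possibly empty) compact set $Y(u)$. As the
graph of $Y$ is compact, the same $c_u$ works in a neighbourhood of $u$. A
smooth partition of unity gives a smooth $c:\Sp^{q-1}\to\R^\ell$ with
$\ip{c(u)}{y''}>0$ for all $y''\in Y(u)$. The odd mapping $a(u)=c(u)-c(-u)$
has the same property. Extend it to a Lipschitz element of
$\Odd(\R^q,\R^\ell)$. Then $\ip{a(P_jx)}{y''}>0$ on the compact set
$\Sigma^+_1$, so for large $\tau$
\[
   \ip{G_jP_jx}{y'}+\tau\ip{a(P_jx)}{y''}>0
   \qquad\text{for all }(x,y)\in\Sigma^+ .
\]
For each $(x,y)\in\Sigma$, either $(x,y)$ or $(x,-y)$ lies in $\Sigma^+$. The
last expression therefore has no zero on $\Sigma$. This means that the system
remains spanning when $g_j$ is replaced by the reduced mapping
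$\tau\,a\circ P_j$.

\medskip
\emph{Step 4: conclusion.} Carry out Steps 2 and 3 for $j=1,\dots,k$ in turn.
The form \eqref{eq:form} is preserved, and a reduced mapping stays reduced
when a linear operator is added to it. In the end all the $g_j$ are reduced.
Each $P_j$ factors linearly through both $Q_{j-1}$ and $Q_j$. Hence the
mappings \eqref{eq:diff} take the form
\[
    s_i(x)=\bigl(E_iQ_ix,\ F_ix+b_i(Q_ix)\bigr),
\]
with $E_i\in\Lin(\R^p,\R^p)$, $F_i\in\Lin(\R^n,\R^\ell)$ and
$b_i\in\Odd(\R^p,\R^\ell)$. Since $\dim\Ker Q_i=n-p\le\ell$, arbitrarily small
perturbations make $E_i$ invertible and $F_i$ injective on $\Ker Q_i$. The
perturbed mapping is triangular, with $B=E_iQ_i$, $C=F_i$ and
$a=b_i\circ E_i^{-1}$.
\end{proof}

\subsection{The directionally differentiable case}

The mapping $f_\eta$ has no directional derivatives at the origin. When these
exist, the same tools lead to a bound which does not depend on $m$.

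\begin{theorem}\label{thm:dir}
Let $f:\R^n\to\R^m$ be Lipschitz near $\bar x$, directionally differentiable
at $\bar x$, and strongly metrically subregular at $\bar x$. Then
$\nu(f,\bar x)\le n+1$. Equality holds at $\bar x=0$ for the piecewise linear,
componentwise convex mapping
\[
    f(x)=(|x_1|,\dots,|x_n|,0,\dots,0).
\]
\end{theorem}

\begin{proof}
The mapping $h=f'(\bar x;\cdot)$ is p.h.\ and Lipschitz, and
$f(\bar x+v)-f(\bar x)=h(v)+o(\|v\|)$ (see \cite[Proposition 2D.1]{DonRoc14}).
Strong metric subregularity implies that $h$ has no zero on $\Sp^{n-1}$. Lemma
\ref{lem:gp}, with $Z=\Sp^{n-1}$ and $d=n$, gives operators
$M_1,\dots,M_n\in\Lin(\R^n,\R^m)$ such that the functions $\ip{M_ix}{h(x)}$
have no common zero on the sphere. Put $M_0=-\sum_{i=1}^nM_i$. Then
$\max_{0\le i\le n}\ip{M_ix}{h(x)}$ is positive on the sphere. After a small
perturbation, all the $M_i$ are injective and this maximum still has a
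positive minimum $\mu$. Apply Lemma \ref{lem:real} to $s=M_i$ and
\[
  \Gamma_i=\{(x,h(x)):\ x\in\Sp^{n-1},\ \ip{M_ix}{h(x)}\ge\mu\}.
\]
The union $\Fan$ of the $n+1$ resulting fans satisfies $\alpha(\Fan)>0$ and
$h(v)\in\Fan(v)$ for all $v$. So these fans certify $f$ at $\bar x$.

The mapping in the second assertion is p.h.\ and even, and $\|f(x)\|=\|x\|$.
Suppose that the fans generated by $\U_1,\dots,\U_K$ certify it at $0$, and
let $\alpha$ be the injectivity constant of their union. The open sets
\[
  W_i=\{x\in\Sp^{n-1}:\ \|f(x)-\Lambda x\|<\alpha\ \text{ for some }
  \Lambda\in\U_i\}
\]
cover the sphere. If $K\le n$, the Lusternik--Schnirelmann theorem (see
\cite[Theorem 2.1.1]{Mato03}) shows that some $W_i$ contains a pair $\pm x$.
Then $\|f(x)-\Lambda x\|<\alpha$ and $\|f(x)+\Lambda'x\|<\alpha$ for some
$\Lambda,\Lambda'\in\U_i$. It follows that
$\|\frac12(\Lambda+\Lambda')x\|<\alpha$, which is impossible because $\U_i$ is
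convex.
\end{proof}

\section{An application: exact values}\label{sec:5}

Theorems \ref{thm:lower} and \ref{thm:upper} match as soon as $k=\sigma(n,m)$
satisfies one of the conditions (i)--(iii). This can be checked without
knowing $\sigma(n,m)$ exactly. The following published results will be used,
where $\beta(t)$ is the number of ones in the binary expansion of $t$.

\begin{itemize}
\item[(T1)] For every integer $t\ge1$, the space $\RP^{2(t+\beta(t)-1)}$ cannot
be immersed in $\R^{4t-2\beta(t)}$ (Davis \cite{Davi84}).

\item[(T2)] $\RP^{21}$ cannot be immersed in $\R^{37}$, nor $\RP^{25}$ in
$\R^{45}$ (Adem and Gitler \cite{AdeGit64}), nor $\RP^{31}$ in $\R^{52}$
(James \cite{Jame63}).

\item[(T3)] For $2\le n\le16$ the values of $\sigma(n,n)$ are
\[
\begin{array}{c|ccccccc}
 n & 2 & 3,4 & 5\text{--}8 & 9,10 & 11,12 & 13 & 14\text{--}16\\ \hline
 \sigma(n,n) & 2 & 4 & 8 & 16 & 17 & 19 & 23
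\end{array}
\]
and each is attained by a nonsingular bilinear map (see \cite{Lam67,Lam68b}
and \cite[Chapter 12]{Shap00}).

\item[(T4)] If $k\xi$ has $m$ independent sections over $\RP^{n-1}$, then
$2^{i-1}\binom ki$ is divisible by $2^{\phi}$ for all $i>k-m$. Here $\phi$ is
the number of integers in $[1,n-1]$ congruent to $0,1,2$ or $4$ modulo $8$.
This is Atiyah's $\gamma$-operation criterion \cite{Atiy62}, combined with
Adams' computation of $KO(\RP^{n-1})$ \cite{Adam62}.
\end{itemize}

\begin{theorem}\label{thm:exact}
Let $1\le n\le m$ and $m\ge2$. If $m=n$, or $m\ge2n$, or $n\ge128$, then
\[
     N(n,m)=\nu(f_\eta,0)=\sigma(n,m)+1\qquad\text{for every }\eta\in(0,1).
\]
\end{theorem}

\begin{proof}
Put $k=\sigma(n,m)$. By Theorem \ref{thm:lower}, it suffices to verify one of
the conditions of Theorem \ref{thm:upper}. If $m\ge2n$, then $k\ge2n$, which
is condition (ii).

For $n\ge17$, \eqref{eq:imm} and (T1) give
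\begin{equation}\label{eq:davis}
  \sigma(n,n)\ge4t-2\beta(t)+2\qquad\text{whenever }n\ge2t+2\beta(t)-1 .
\end{equation}
The choice $t=\lfloor n/2-\log_2n\rfloor$ is admissible, because
$\beta(t)\le\log_2(t+1)\le\log_2n$. It yields
\begin{equation}\label{eq:log}
   \sigma(n,n)\ge2n-6\log_2n-2 .
\end{equation}
This inequality holds for $2\le n\le16$ too, its right-hand side being then
less than $n$.

Let $m=n$. For $n\le16$, condition (i) holds by (T3). For $n\ge17$ it will be
shown that condition (iii) holds, namely $2k\ge3n+2$. If $n\ge85$, this
follows from \eqref{eq:log}, since $n\ge12\log_2n+6$. The remaining dimensions
are covered by the lower bounds below. A value of $t$ in the last row refers
to \eqref{eq:davis}.
\[
\begin{array}{c|cccccc}
 n & 17\text{--}20 & 21 & 22\text{--}25 & 26\text{--}30 & 31 & 32\\ \hline
 k\ge & 32 & 34 & 39 & 47 & 48 & 54\\
 \text{by} & t=8 & t=9 & \text{(T2)} & \text{(T2)} & t=13 & \text{(T2)}
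\end{array}
\]
\[
\begin{array}{c|ccccc}
 n & 33\text{--}42 & 43\text{--}51 & 52\text{--}62 & 63,64 & 65\text{--}84\\
 \hline
 k\ge & 64 & 78 & 94 & 108 & 128\\
 \text{by} & t=16 & t=20 & t=24 & t=28 & t=32
\end{array}
\]

Finally, let $n\ge128$. In view of condition (ii), one may assume $k<2n$. Use
(T4) with $i=k-m+1$. One has $\phi\ge n/2-1$. By Kummer's theorem, the
exponent of $2$ in $\binom ki$ is at most $\log_2k<1+\log_2n$. Therefore
\[
   k-m\ge n/2-\log_2n-2 .
\]
Adding the lower bound \eqref{eq:log} for $k\ge\sigma(n,n)$, one obtains
\[
   2k-m\ge\tfrac52n-7\log_2n-4\ge2n+2,
\]
where the last inequality holds because $n\ge128$. This is condition (iii).
\end{proof}

For systems with as many equations as unknowns, the result reads as follows.

\begin{corollary}\label{cor:square}
Let $n\ge2$. A mapping $f:\R^n\to\R^n$ is strongly metrically subregular at
$\bar x$ if and only if it is certified at $\bar x$ by
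\[
  N(n,n)=\begin{cases}
     n+1, & \text{if } n=2,4,8,\\
     \imm(\RP^{n-1})+2, & \text{otherwise}
  \end{cases}
\]
fans. No smaller number has this property, even among mappings with
bi-Lipschitz constants arbitrarily close to $1$. Moreover,
\[
    2n-6\log_2n-1\le N(n,n)\le2n-1,
\]
and the upper bound is attained whenever $n-1$ is a power of $2$.
\end{corollary}

\begin{proof}
The first two assertions follow from Theorems \ref{thm:U} and \ref{thm:exact},
Remark \ref{rem:top}(iii) and Example \ref{ex:spiral}. The lower estimate
comes from \eqref{eq:log}. For $n=2$ one has $N(2,2)=3$. For $n\ge3$, the
upper estimate follows from Whitney's immersion of $\RP^{n-1}$ in $\R^{2n-3}$.
If $n-1=2^r$ with $r\ge1$, then (T1) with $t=2^{r-1}$ shows that this
immersion is optimal.
\end{proof}

\begin{remark}
The general bound $N(n,m)\le n+m$ is attained whenever $\binom{n+m-2}{n-1}$ is
odd. Indeed, the Stiefel--Hopf condition then gives $\sigma(n,m)=n+m-1$ (see
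\cite[Chapter 12]{Shap00}), and Theorem \ref{thm:lower} applies.
\end{remark}

\section{Conclusions}\label{sec:6}

For $n\le m$ and $m\ge2$, the fan condition of \cite{Uder16} becomes a
characterization of strong metric subregularity when a number of fans
depending only on the dimensions is allowed. For locally Lipschitz,
directionally differentiable mappings the optimal number is $n+1$. For general
mappings, a slowly twisting near-isometry already forces $\sigma(n,m)+1$. In
the cases of Theorem \ref{thm:exact} no mapping, however irregular, requires
more. In particular, computing the optimal number for all square systems is
equivalent to solving the immersion problem for real projective spaces.

Two limitations should be noted. First, Theorem \ref{thm:exact} leaves out the
finitely many pairs with $n<m<2n$ and $n<128$. For these the bounds of
Theorems \ref{thm:lower} and \ref{thm:upper} hold, but they have not been
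shown to coincide in every case. Second, the fans constructed here detect the
property without recovering its modulus. By Remark \ref{rem:modulus}(ii) this
cannot be avoided: an estimate within a factor independent of the dimensions
may require a number of fans exponential in $m$.

\end{document}
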